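# Optimal ordering of the sites in recursive kernel-type estimation for long-memory spatial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recursive kernel estimator can be applied to spatial data only after the sites have been put in order. We determine the asymptotically best order for observations on a convex window of $\mathbb Z^N$ that are driven, with Hermite rank one, by a latent Gaussian field with covariance decaying like $|\mathbf i|^{-\alpha}$. The exponent $\alpha$ is known, and small enough for long memory to dominate the smoothing error. For regularly varying stepsizes, the smallest asymptotic mean squared error is a constrained minimum of the Riesz energy. If $\alpha\ge N-2$, a suitable order and stepsize make the recursion locally asymptotically minimax among all estimators, which the usual nonrecursive kernel estimator is not. If $\alpha<N-2$, none do. On a disc it suffices to go from the boundary to the centre with stepsize $\alpha/(2j)$.

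*Keywords:* Asymptotic efficiency; Equilibrium measure; Long memory; Spatial data; Stochastic approximation algorithm

## 1. Introduction

Recursive kernel estimators go back to Wolverton and Wagner (1969). Mokkadem et al. (2009) studied them as stochastic approximation algorithms with a free stepsize. For independent data, their convenience is paid for by a somewhat larger mean squared error than that of the Parzen–Rosenblatt estimator; see also Hall and Patil (1994). Bouzebda and Slaoui (2018) extended the algorithm to the general kernel-type statistics of Einmahl and Mason (2000) and to data on a lattice, and obtained asymptotic normality, strong rates and optimal bandwidths.

A lattice has no natural time direction. Bouzebda and Slaoui therefore enumerate the sites, without singling out an enumeration. We ask *which enumeration is best, and how good the recursion then becomes*. Under long memory the choice affects the leading term of the risk, and sometimes its rate. It can also reverse the usual comparison between recursive and nonrecursive estimators.

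The closest earlier work is of three kinds. First, Hall and Hart (1990) and Csörgő and Mielniczuk (1995) showed that, under sufficiently long memory, the error of a kernel density estimator behaves like a sample mean. This is an instance of the reduction principle of Taqqu (1975).

Second, equal weights are not optimal for the mean of a long-memory series (Adenstedt, 1974; Samarov and Taqqu, 1988; Dahlhaus, 1995), and the best weights solve a minimum energy problem (see Pronzato and Zhigljavsky, 2020). Feldheim et al. (2026) relate the capacity of a Gaussian field with a spectral singularity to Riesz capacity.

Third, for time series taken in their natural order, Moldavskaya (2026) optimizes power weights in a law of the iterated logarithm, and Lee et al. (2026) find fluctuations of a stochastic gradient recursion on a scale set by its stepsize.

We use the ideas of the first two groups. What is new, to our knowledge, is the optimization over the order of the sites and the characterization of the cases in which the recursion attains the exact minimax constant.

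We now fix the notation. Let $D\subset\mathbb R^N$ be compact and convex, with volume $|D|=1$. A stationary field $(\mathbf X_{\mathbf i},Y_{\mathbf i})\in\mathbb R^d\times\mathbb R$ with marginal density $g_{\mathbf X,Y}$ is observed on $\mathcal I_R=RD\cap\mathbb Z^N$. The sample size is $n=R^N+O(R^{N-1})$, and limits are taken as $R\to\infty$. For a fixed point $\mathbf x$ and a known function $\ell$, we estimate

$$\Psi=\int \ell(y)\,g_{\mathbf X,Y}(\mathbf x,y)\,dy .$$

In Bouzebda and Slaoui (2018), $D$ is a cube and $\ell(y)=c_f(\mathbf x)f(y)+d_f(\mathbf x)$. The choice $\ell=1$ gives the density of $\mathbf X$.

An *order* is a nonrandom enumeration $s_1,\dots,s_n$ of $\mathcal I_R$, which may depend on $R$. Given stepsizes $(\gamma_j)$ and bandwidths $(h_j)$, set $\widehat\Psi_0=0$ and

$$\widehat\Psi_j=(1-\gamma_j)\widehat\Psi_{j-1}+\gamma_jZ_j,\qquad Z_j=h_j^{-d}\,\ell(Y_{s_j})\,K\big((\mathbf x-\mathbf X_{s_j})/h_j\big).\tag{1.1}$$

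Equivalently,

$$\widehat\Psi_n=\sum_{j=1}^n w_jZ_j,\qquad w_j=\gamma_jP_j=P_j-P_{j-1},\qquad P_j=\prod_{i=j+1}^n(1-\gamma_i).\tag{1.2}$$

The stepsizes fix the weights, and the order decides where in the window they are placed.

Section 2 gives the best and worst risks (Theorem 1) and compares the recursion with arbitrary estimators (Theorem 2). It then treats balls (Theorem 3) and windows that keep growing (Theorem 4). Section 3 discusses the scope of the results, and Section 4 contains the proofs.

## 2. Assumptions and main results

**Definition 1** (Galambos and Seneta, 1973). A positive sequence $(v_j)$ belongs to $\mathcal{GS}(\beta)$ if $j(1-v_{j-1}/v_j)\to\beta$.

Fix $0<\alpha<N$ and put $\theta=\alpha/N$. Let $A_\alpha|\omega|^{\alpha-N}$ be the Fourier transform of $|u|^{-\alpha}$, and let $\mathbb T=[-\pi,\pi]^N$. We assume the following.

**(A1)** $K$ is bounded, $\int K=1$, $\int \mathbf zK(\mathbf z)\,d\mathbf z=0$ and $\int|\mathbf z|^2|K(\mathbf z)|\,d\mathbf z<\infty$.

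**(A2)** $(\xi_{\mathbf i})$ is an unobserved stationary centred Gaussian field with unit variance. Its covariance $r(\mathbf i)=(2\pi)^{-N}\int_{\mathbb T}e^{\mathrm i\,\mathbf i\cdot\omega}S(\omega)\,d\omega$ satisfies, for some $c_0>0$,

$$r(\mathbf i)\sim c_0|\mathbf i|^{-\alpha}\ \ (|\mathbf i|\to\infty),\qquad S(\omega)\sim c_0A_\alpha|\omega|^{\alpha-N}\ \ (\omega\to0),\qquad \inf S>0.$$

**(A3)** Given $\xi$, the pairs $(\mathbf X_{\mathbf i},Y_{\mathbf i})$ are independent with densities $q(\cdot,\cdot\mid\xi_{\mathbf i})$. The unknown $q$ lies in the class $\mathcal Q$ of conditional densities for which

$$\psi(z,\mathbf x')=\int\ell(y)\,q(\mathbf x',y\mid z)\,dy$$

is $C^2$ in $\mathbf x'$, and $|\psi|$, $\|\nabla^2_{\mathbf x'}\psi\|$ and $\int\ell^2q\,dy$ are bounded by a fixed constant $M$.

**(A4)** $0<\gamma_j\le1$, $(\gamma_j)\in\mathcal{GS}(-b)$ with $0<b\le1$, and $j\gamma_j\to\kappa\in(\theta/2,\infty]$. Moreover $(h_j)\in\mathcal{GS}(-a)$ with $\theta/4<a<(b-\theta)/d$.

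Assumption (A2) covers the fractional fields with $S(\omega)\propto(\sum_k\sin^2(\omega_k/2))^{(\alpha-N)/2}$. The case $\alpha=N-2$ is the Gaussian free field. Assumption (A4) can be met exactly when $\theta<4/(d+4)$, that is, when $n^{-\theta}$ dominates the classical rate $n^{-4/(d+4)}$. We call $\kappa$ the *gain*. The stepsizes $j^{-b}$ with $b<1$ have gain $\infty$.

The first Hermite coefficient is $J=J(q)=\mathbb E[\xi_{\mathbf 0}\psi(\xi_{\mathbf 0},\mathbf x)]$, and Hermite rank one means $J\ne0$. For example, if $d=1$, $\ell=1$ and $X_{\mathbf i}$ is $\xi_{\mathbf i}$ plus smooth independent noise, then $J=-g_X'(x)$.

The Riesz potential and energy of a measure or density $\mu$ are

$$U^\mu(u)=\int|u-v|^{-\alpha}\mu(dv),\qquad \mathcal E(\mu)=\int U^\mu\,d\mu .$$

With an order we associate the points $u_j=s_j/R$ and

$$\mu_n=\sum_jw_j\delta_{u_j},\qquad \mathcal E_n=\sum_{i\ne j}w_iw_j|u_i-u_j|^{-\alpha},\qquad L_n=\sum_jw_j\xi_{s_j}.$$

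We first need a form of the reduction principle that is uniform in the order.

**Proposition 1.** *Under (A1)–(A4), uniformly over all orders and all $q\in\mathcal Q$,*

$$\operatorname{Var}L_n\sim c_0n^{-\theta}\mathcal E_n,\qquad \mathbb E(\widehat\Psi_n-\Psi-JL_n)^2=o(\operatorname{Var}L_n).$$

*Hence, if $J\neq0$, the mean squared error satisfies $\mathrm{MSE}\sim c_0J^2n^{-\theta}\mathcal E_n$, and $(\widehat\Psi_n-\Psi)/\sqrt{\mathrm{MSE}}$ is asymptotically standard normal.*

*If $\rho$ is continuous on $D$ and $\int_D\rho=1$, the nonrecursive estimator with the single bandwidth $h_n$ and weights $\rho(u_j)/\sum_i\rho(u_i)$ has $n^\theta\,\mathrm{MSE}\to c_0J^2\mathcal E(\rho)$, uniformly in $q$.*

For $0\le t\le1$, put

$$\Lambda_\kappa(t)=t^\kappa\ \ (\kappa\le1),\qquad \Lambda_\kappa(t)=1-(1-t)^\kappa\ \ (1\le\kappa<\infty),\qquad \Lambda_\infty(t)=1.$$

Let $\mathcal C_\kappa$ be the weakly compact set of probability measures on $D$ with $\mu(A)\le\Lambda_\kappa(|A|)$ for all Borel $A\subset D$, and let

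$$W_\kappa=\min_{\mu\in\mathcal C_\kappa}\mathcal E(\mu).$$

Thus $W_1=\mathcal E(\mathbf 1_D)$ is the constant of the usual, equally weighted, nonrecursive estimator. The unconstrained minimum $W=W_\infty$ is attained by the *equilibrium measure* $\mu_D$.

**Theorem 1.** *Assume (A1)–(A4) and $J\ne0$.*

*(i) The best order satisfies $n^\theta\min_{\rm orders}\mathrm{MSE}\to c_0J^2W_\kappa$.*

*(ii) $W_\kappa<W_1$ for every $\kappa\ne1$.*

*(iii) The worst order satisfies $\max_{\rm orders}\mathrm{MSE}\asymp\gamma_n^{\theta}$.*

*(iv) If $\kappa=\infty$ and $\alpha\ge N-2$, the limit in (i) is attained by the following order. Take any $s_n$. For $j=n-1,\dots,1$, let $s_j$ minimize $\sum_{i>j}w_i|s-s_i|^{-\alpha}$ over the remaining sites $s$.*

So for every admissible gain other than $1$, some order beats the usual nonrecursive estimator. For $\gamma_j=j^{-b}$ with $b<1$, the order alone moves the rate between $n^{-b\theta}$ and $n^{-\theta}$. The rule in (iv) is a weighted, time-reversed version of Leja's greedy points (see López García and Saff, 2010).

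To compare with arbitrary estimators $T=(T_n)$, let $q_t(\cdot\mid z)=q(\cdot\mid z+t)$, which is again in $\mathcal Q$. Define the local asymptotic risk

$$\mathcal R(T)=\lim_{\delta\downarrow0}\ \limsup_{R\to\infty}\ n^\theta\sup_{|t|\le\delta}\mathbb E_{q_t}\big(T_n-\Psi(q_t)\big)^2 .$$

We call $T$ *efficient* if no sequence of estimators has smaller $\mathcal R$. Since $J(q_t)$ is continuous in $t$, Proposition 1 gives, for $J\neq0$,

$$\mathcal R(\widehat\Psi)=c_0J^2\limsup\mathcal E_n.\tag{2.1}$$

By the uniformity in $q$, (2.1) also holds if the shifts are replaced by the nonparametric neighbourhoods $\{q'\in\mathcal Q:|J(q')-J(q)|\le\delta\}$. The efficiency statements below therefore hold for these neighbourhoods as well.

**Theorem 2.** *Assume (A1)–(A4) and $J\ne0$.*

*(i) If $\alpha\ge N-2$, then $\min_T\mathcal R(T)=c_0J^2W$. The recursion (1.1) is efficient for some sequence of orders if and only if $\kappa=\infty$ or $\kappa\le\kappa_*(D)$, where, with $0^0=1$,*

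$$\kappa_*(D)=\max\{\beta\in[0,1]:\ \mu_D(A)\le|A|^\beta\ \text{for all Borel }A\subset D\}<1 .$$

*(ii) If $\alpha<N-2$, no sequence of orders makes the recursion efficient.*

In the plane, and in particular on the square, an efficient recursion thus exists whenever $\theta<4/(d+4)$. On a disc it takes a very simple form.

**Theorem 3.** *Assume (A1)–(A4) and $J\neq0$. Let $D$ be a ball centred at $0$, and let $\alpha>N-2$.*

*(i) Let $N=2$, and visit the sites inwards: $|s_1|\ge\dots\ge|s_n|$. The recursion is efficient if and only if $\kappa=\alpha/2$, for instance if $\gamma_j=\alpha/(2j)$. In that case*

$$n^{\theta}\,\mathrm{MSE}\to c_0J^2\,\frac{\pi^{1+\theta}\theta}{\sin\pi\theta}.$$

*(ii) We have $\kappa_*(D)=(1+\alpha)/2$ for $N=1$, and*

$$\kappa_*(D)=\frac{\Gamma(1+\alpha/2)}{\Gamma(1+N/2)\,\Gamma(1-(N-\alpha)/2)}\qquad\text{for }N\ge2 .$$

These orders require the final window to be known. When the window keeps growing, it is natural to enumerate $\mathbb Z^N$ once and for all. Suppose that $0$ is interior to $D$, and let $\|u\|=\inf\{t>0:u\in tD\}$. An *outward order* lists $\mathbb Z^N$ by nondecreasing $\|s\|$, so that each $\mathcal I_R$ is an initial segment.

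**Theorem 4.** *Assume (A1)–(A4), $J\ne0$ and $n^{1-1/N}\gamma_n\to0$. Let $0$ be interior to $D$, and use an outward order.*

*(i) The recursion is efficient if and only if $\kappa=\infty$, $\alpha=N-2$ and $D$ is an ellipsoid centred at $0$.*

*(ii) If $D=-D$, there is $\kappa_1>1$ such that $\lim\mathcal E_n<W_1$ for $1<\kappa<\kappa_1$. For these gains the recursion beats the usual nonrecursive estimator on all sufficiently large windows.*

## 3. Concluding remarks

The optimal orders do not depend on $q$, $\mathbf x$, $\ell$, $K$ or the bandwidths. In particular, one order serves both the numerator and the denominator of the recursive Nadaraya–Watson estimator.

The improvement over equal weights is a constant factor. For $\alpha=1$, the classical electrostatic energies give $W_1/W=32/(3\pi^2)\approx1.08$ on the disc and $W_1/W=6/5$ on the three-dimensional ball. The loss from a bad order, in contrast, can be a power of $n$.

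We have assumed that $\alpha$ is known and that the statistician controls the order. Choosing the order from an estimate of $\alpha$ is left open, as are anisotropic covariances and the case $J=0$.

## 4. Proofs

The letters $c,C$ denote positive constants that do not depend on $R$, the order or $q$. We use four classical facts. For (F1)–(F3), see Landkof (1972, Chapters I and II). For (F4), which goes back to Newton, Dive and Nikliborc, see DiBenedetto and Friedman (1986) and Khavinson and Lundberg (2014).

**(F1)** $\mathcal E$ is strictly positive definite on signed measures of finite energy, and weakly lower semicontinuous on probability measures. The minimizer $\mu_D$ is unique. For $\rho\in C_c^\infty$, $\mathcal E(\rho)=(2\pi)^{-N}\int A_\alpha|\omega|^{\alpha-N}|\hat\rho(\omega)|^2d\omega$.

**(F2)** If $\alpha\ge N-2$, then $U^{\mu_D}\le W$ everywhere, with equality in the interior of $D$.

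**(F3)** If $\alpha>N-2$ and $D$ is a centred ball, $\mu_D$ has density proportional to $(1-\|u\|^2)^{-(N-\alpha)/2}$.

**(F4)** Let $\alpha=N-2>0$. Then $U^{\mathbf 1_D}$ is a quadratic polynomial in $D$ if and only if $D$ is an ellipsoid. In that case its only critical point in $D$ is the centre. If the centre is $0$, then $\mu_D$ is the law of $u/\|u\|$ for $u$ uniform on $D$.

To *regularize* a measure on $D$ means to contract it by a factor $\lambda<1$ towards an interior point, and then convolve it with a smooth probability density of small support. The result is a smooth density supported in $D$. The energy, and for positive measures the supremum of the potential, grow at most by the factor $\lambda^{-\alpha}$.

### 4.1. Three lemmas

**Lemma 1.** *Assume (A4).*

*(i) $P_0^2$, $(\sum w_jh_j^2)^2$, $\sum w_j^2h_j^{-d}$ and $\sum w_j^2$ are all $o(n^{-\theta})$.*

*(ii) If $\kappa<\infty$, then $nw_{\lceil nt\rceil}\to p(t):=\kappa t^{\kappa-1}$, uniformly on each $[\varepsilon,1]$ and in $L^1(0,1)$.*

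*(iii) If $\kappa=\infty$, then $w_j\le C\gamma_ne^{-c(n-j)\gamma_n}$ for all $j\le n$. Also $w_j\sim\gamma_ne^{-(n-j)\gamma_n}$, uniformly while $(n-j)\gamma_n$ stays bounded.*

**Proof.** (i) Choose $\theta/2<\beta<\kappa'<\min(\kappa,1)$ with $\beta<2a$ and $2\beta<b-ad$. Since $\gamma_i\ge\kappa'/i$ for large $i$, and by regular variation,

$$P_j\le C\big((j+1)/n\big)^{\kappa'},\qquad h_j^2\le Cj^{-\beta},\qquad\gamma_jh_j^{-d}\le Cj^{-2\beta}.\tag{4.1}$$

Summation by parts gives

$$\sum_j w_jj^{-\beta}\le n^{-\beta}+\beta\sum_{1\le j<n}P_jj^{-\beta-1}\le Cn^{-\beta}.$$

Also $w_jh_j^{-d}\le Cn^{-\beta}j^{-\beta}$, and $(h_j)$ is bounded. Hence all four quantities are $O(n^{-2\beta})$.

(ii) We have $P_{\lceil nt\rceil}\to t^\kappa$ and $n\gamma_{\lceil nt\rceil}\to\kappa/t$, uniformly on $[\varepsilon,1]$. Since $\sum w_j=1-P_0\to1$, Scheffé's lemma gives convergence in $L^1$.

(iii) For $j\ge n/2$, both claims follow from (1.2) and regular variation. The ratio $w_{j-1}/w_j=(1-\gamma_j)(1+O(1/j))$ does not depend on $n$, and is at most $1$ for large $j$. Thus $w_i\le Cw_j$ whenever $i\le j$ and $j$ is large. This extends the bound to the ranks below $n/2$, with a smaller $c$. ∎

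**Lemma 2.** *Assume (A4).*

*(i) If $\mu_n\to\mu$ weakly along a sequence of windows and orders, then $\liminf\mathcal E_n\ge\mathcal E(\mu)$.*

*(ii) If $\kappa<\infty$, then $\mathcal E_n\le C$, and in (i) we have $\mathcal E_n\to\mathcal E(\mu)$.*

*(iii) If $\kappa=\infty$, then $\mathcal E_n\le C(n\gamma_n)^\theta$. For fixed $\varepsilon>0$, the pairs with $\min(i,j)\le(1-\varepsilon)n$ contribute $o(1)$ to $\mathcal E_n$, uniformly in the order.*

**Proof.** (i) Replace the kernel by $\min(|u-v|^{-\alpha},B)$. The diagonal then contributes $B\sum w_j^2\to0$, so the truncated energies converge. Let $B\to\infty$.

For (ii) and (iii), suppose that $w_j\le v_j$ with $(v_j)$ monotone. Then, for $0<\theta'<1$,

$$\sum_{i\ne j}w_iw_j|u_i-u_j|^{-N\theta'}\le Cn^{\theta'}\sum_{i\ne j}v_iv_j|i-j|^{-\theta'}.\tag{4.2}$$

Indeed, let $(v_j)$ be decreasing and fix $j$. Among the sites $s_i$ with $i>j$, the $m$th nearest to $s_j$ is at distance at least $cm^{1/N}$. The rearrangement inequality, applied to the sum over $i>j$, gives (4.2). For increasing $(v_j)$, use the ranks $i<j$ instead.

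(ii) By (4.1) we may take $v_j=Cn^{-\kappa'}j^{\kappa'-1}$. Choose $\theta<\theta'<\min(2\kappa',1)$. Since $\sum_{j<i}j^{\kappa'-1}(i-j)^{-\theta'}\le Ci^{\kappa'-\theta'}$, the right side of (4.2) is bounded. The pairs with $|u_i-u_j|\le\eta$ therefore contribute at most $C\eta^{N\theta'-\alpha}$ to $\mathcal E_n$. Both claims follow by truncation.

(iii) Take $v_j=C\gamma_ne^{-c(n-j)\gamma_n}$ and $\theta'=\theta$. Then $\sum v_j\le C$, and splitting at $|i-j|=1/\gamma_n$ gives $\sum_{i:\,i\ne j}v_i|i-j|^{-\theta}\le C\gamma_n^\theta$. This proves the first claim. The second follows from $n\gamma_n\to\infty$ and the bounds

$$\max_j\sum_{i:\,i\ne j}w_i|u_i-u_j|^{-\alpha}\le Cn\gamma_n,\qquad\sum_{j\le(1-\varepsilon)n}w_j\le Ce^{-c\varepsilon n\gamma_n}.\qquad∎$$

**Lemma 3.** *If a probability density $\rho$ on $D$ is bounded near $\partial D$, then $U^\rho$ is not almost everywhere constant on $D$.*

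**Proof.** Suppose that $U^\rho=B$ a.e. on $D$, so that $0<B<\infty$. Place the origin in the interior of $D$. For $\lambda>1$, the density $\rho_\lambda=\lambda^{-N}\rho(\cdot/\lambda)$ has potential $\lambda^{-\alpha}B$ a.e. on $\lambda D\supset D$. By Fubini's theorem, $\int U^\rho\rho_\lambda=\lambda^{-\alpha}B$. Hence

$$B(1-\lambda^{-\alpha})=\int_{\lambda D\setminus D}(B-U^\rho)\,\rho_\lambda .$$

Now $U^\rho$ is continuous near $\partial D$ and equals $B$ on $\partial D$. As $\lambda\downarrow1$, the function $\rho_\lambda$ stays bounded on $\lambda D\setminus D$, a set of volume $\lambda^N-1$. The right side is therefore $o(\lambda-1)$, a contradiction. ∎

### 4.2. Proof of Proposition 1

Given $\xi$, the $Z_j$ are independent. By (A1), (A3) and Taylor's formula,

$$\mathbb E(Z_j^2\mid\xi)\le Ch_j^{-d},\qquad|\mathbb E(Z_j\mid\xi)-\psi(\xi_{s_j},\mathbf x)|\le Ch_j^2 .$$

Write $\psi(z,\mathbf x)=\Psi+Jz+G(z)$. Lemma 1(i) gives

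$$\Big\|\widehat\Psi_n-\Psi-JL_n-\sum_jw_jG(\xi_{s_j})\Big\|_2=o(n^{-\theta/2}).$$

The Hermite expansion of $G$ has no terms of degree below $2$, so $|\mathbb E\,G(\xi_s)G(\xi_{s'})|\le M^2r(s-s')^2$.

Fix $\eta>0$. Choose $B$ so that, for $|\mathbf i|>B$, both $|r(\mathbf i)-c_0|\mathbf i|^{-\alpha}|$ and $r(\mathbf i)^2$ are at most $\eta|\mathbf i|^{-\alpha}$. The sum of $w_iw_j$ over the pairs with $|s_i-s_j|\le B$ is at most $C_B\sum w_j^2=o(n^{-\theta})$. Therefore

$$|\operatorname{Var}L_n-c_0R^{-\alpha}\mathcal E_n|+\mathbb E\Big(\sum_jw_jG(\xi_{s_j})\Big)^2\le C\eta R^{-\alpha}\mathcal E_n+o(n^{-\theta}).$$

Since $R^\alpha\sim n^\theta$ and $\mathcal E_n\ge(\operatorname{diam}D)^{-\alpha}-o(1)$, the two expansions follow. Asymptotic normality holds because $L_n$ is Gaussian.

For the nonrecursive estimator, the weights are $O(1/n)$, and $h_n^4+(nh_n^d)^{-1}=o(n^{-\theta})$. The same argument applies with absolute values in the error terms. The discrete energy is then a Riemann sum converging to $\mathcal E(\rho)$. ∎

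### 4.3. Proof of Theorem 1

By Proposition 1, it suffices to study $\mathcal E_n$.

**Part (i) for $\kappa<\infty$.** In view of Lemma 2(ii), we must show that the weak limits of $\mu_n$ are exactly the members of $\mathcal C_\kappa$. This is a discrete form of the description of limits of rearrangements by majorization (compare Ryff, 1965). Note that $\Lambda_\kappa(t)$ is the largest integral of $p$ over a subset of $[0,1]$ of measure $t$.

Suppose that $\mu_n\to\mu$. Let $A\subset D$ be compact, and let $A^\delta$ be its closed $\delta$-neighbourhood in $D$. At most $(|A^\delta|+o(1))n$ of the $u_j$ lie in $A^\delta$. By Lemma 1(ii),

$$\mu(A)\le\liminf\mu_n(A^\delta)\le\Lambda_\kappa(|A^\delta|).$$

Letting $\delta\to0$ and using inner regularity gives $\mu\in\mathcal C_\kappa$.

Conversely, let $\mu\in\mathcal C_\kappa$. Cut $D$ by a grid into cells $D_1,\dots,D_m$ of positive volume and diameter at most $\delta$. For each permutation of the cells, cut $[0,1]$ into consecutive intervals $T_k$ of lengths $|D_k|$, taken in that permutation and starting from the end where $p$ is largest. This gives $m!$ vectors $(\int_{T_k}p)_{k\le m}$.

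The vector $(\mu(D_k))_{k\le m}$ lies in their convex hull. To see this, take any linear form, relabel the cells so that its coefficients satisfy $y_1\ge\dots\ge y_m$, and use the corresponding permutation. For each $m'\le m$,

$$\sum_{k\le m'}\int_{T_k}p=\Lambda_\kappa\Big(\sum_{k\le m'}|D_k|\Big)\ge\sum_{k\le m'}\mu(D_k),$$

with equality at $m'=m$. Summation by parts gives $\sum y_k\int_{T_k}p\ge\sum y_k\mu(D_k)$, so no hyperplane separates the vector from the hull.

Consequently there are step functions $\chi_k\ge0$ with

$$\sum_k\chi_k=1,\qquad\int_0^1\chi_k=|D_k|,\qquad\int_0^1\chi_kp=\mu(D_k).$$

Cut $[0,1]$ into short intervals on which the $\chi_k$ are constant, and divide each of them in the proportions $\chi_k$. We obtain a partition into finite unions of intervals $T_k'$ with $|T_k'|=|D_k|$ and $\sum_k|\int_{T_k'}p-\mu(D_k)|\le\delta$.

Give the ranks $j$ with $j/n\in T_k'$ to the sites of $RD_k$. This is possible up to $o(n)$ exceptions, whose total weight is $o(1)$ by Lemma 1(ii). Letting $\delta\to0$ slowly with $R$ produces orders with $\mu_n\to\mu$.

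**Part (i) for $\kappa=\infty$, and part (iv).** Lemma 2(i) and compactness give $\liminf\min\mathcal E_n\ge W$. For the reverse inequality, fix $\eta\in(0,1)$. Regularize $\mu_D$ to a density $\rho$ with $\mathcal E(\rho)\le W+\eta$. If $\alpha\ge N-2$, (F2) lets us also require $\sup U^\rho\le W+\eta$.

Let $\nu$ be the probability on $\mathcal I_R$ proportional to $\rho(s/R)$. Choose $\varepsilon>0$ so that, for large $R$, any $\lceil\varepsilon n\rceil$ sites have $\nu$-mass at most $\eta$. Call a rank *late* if it exceeds $(1-\varepsilon)n$. By Lemma 2(iii), only pairs of late ranks matter. For late $j$, let $\nu_j$ be $\nu$ conditioned to avoid $s_{j+1},\dots,s_n$. Then $\nu_j\le\nu/(1-\eta)$.

Draw the late sites $s_n,s_{n-1},\dots$ successively from the laws $\nu_j$, and complete the order arbitrarily. For late $i\ne j$,

$$\mathbb E|u_i-u_j|^{-\alpha}\le(1-\eta)^{-2}\big(\mathcal E(\rho)+o(1)\big).$$

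Some realization therefore has $\mathcal E_n\le(1-\eta)^{-2}(W+\eta)+o(1)$. Letting $\eta\to0$ proves (i).

In the greedy order, the minimum defining a late $s_j$ is at most the corresponding average under $\nu_j$. The Riemann sums for $U^\rho(u_i)$, with the singular term omitted, converge uniformly in $i$. Hence

$$\sum_{i>j}w_i|u_j-u_i|^{-\alpha}\le\frac{W+\eta+o(1)}{1-\eta}\sum_{i>j}w_i .$$

Multiply by $2w_j$, sum over late $j$, and use $2\sum_{j<i}w_iw_j\le1$. Letting $\eta\to0$ proves (iv).

**Part (ii).** Let $\phi=W_1-U^{\mathbf 1_D}$ on $D$. This function is bounded, has integral $0$, and is not null by Lemma 3. For $\kappa\ne1$,

$$\Lambda_\kappa(t)-t\ge c\min(t,1-t),\qquad\Big|\int_A\phi\Big|\le\|\phi\|_\infty\min(|A|,1-|A|).$$

So $\mathbf 1_D+\varepsilon\phi\in\mathcal C_\kappa$ for small $\varepsilon>0$. Its energy is $W_1-2\varepsilon\int\phi^2+O(\varepsilon^2)<W_1$.

**Part (iii).** The upper bound is in Lemma 2. For $\kappa<\infty$, the lower bound follows from $\mathcal E_n\ge c$ and $\gamma_n\asymp1/n$. For $\kappa=\infty$, let $m=\lceil1/\gamma_n\rceil=o(n)$. Give the last $m$ ranks to sites lying in a ball of radius $Cm^{1/N}$. Their total weight tends to $1-e^{-1}$, so $n^{-\theta}\mathcal E_n\ge cm^{-\theta}$. ∎

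### 4.4. Proof of Theorem 2

**Part (i).** Under $q_t$, the data are generated from the vector $(\xi_s+t)_{s\in\mathcal I_R}$ by a randomization that does not depend on $t$. By conditioning, it suffices to consider estimators based on this Gaussian vector. Its Fisher information for $t$ is

$$I_R=\sup_{y\ne0}\frac{(\sum_sy_s)^2}{\operatorname{Var}\sum_sy_s\xi_s}.$$

This is a discrete capacity, of the kind studied by Feldheim et al. (2026). We prove the one-sided bound that we need.

Dilate $\mu_D$ by $\lambda>1$ about an interior point and mollify it slightly. By (F2), this gives $\rho\in C_c^\infty$ with $U^\rho=W':=\lambda^{-\alpha}W$ on $D$ and $\mathcal E(\rho)\le W'$. Put

$$F(\omega)=A_\alpha|\omega|^{\alpha-N}\hat\rho(\omega),\qquad F_R(\omega)=R^N\sum_{\mathbf m\in\mathbb Z^N}F\big(R(\omega+2\pi\mathbf m)\big).$$

As $F$ is integrable, Fourier inversion gives, for every $s\in\mathcal I_R$,

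$$W'=U^\rho(s/R)=(2\pi)^{-N}\int_{\mathbb T}F_R(\omega)e^{\mathrm i s\cdot\omega}d\omega .$$

Multiply by $y_s$, sum over $s$ and apply the Cauchy–Schwarz inequality. This yields

$$W'^2I_R\le(2\pi)^{-N}\int_{\mathbb T}|F_R|^2/S .$$

On $\mathbb T$, the terms of $F_R$ with $\mathbf m\ne0$ have a sum that tends to $0$ uniformly, since $\hat\rho$ decreases rapidly. By (A2), $S(\omega)\ge c|\omega|^{\alpha-N}$ on $\mathbb T$. After the substitution $\omega\mapsto\omega/R$, dominated convergence and (F1) show that the right side is $(1+o(1))R^\alpha\mathcal E(\rho)/c_0$. Letting $\lambda\downarrow1$, we obtain

$$\limsup n^{-\theta}I_R\le1/(c_0W).$$

The function $t\mapsto\Psi(q_t)=\mathbb E\psi(\xi_{\mathbf 0}+t,\mathbf x)$ is smooth, with derivative $J(q_t)$. Take a smooth prior density $\varpi$ supported in $[-\delta,\delta]$, with finite Fisher information $I(\varpi)$. The van Trees inequality (Gill and Levit, 1995) gives

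$$\sup_{|t|\le\delta}\mathbb E_{q_t}\big(T_n-\Psi(q_t)\big)^2\ge\frac{\big(\int J(q_t)\varpi(t)\,dt\big)^2}{I_R+I(\varpi)} .$$

Hence $\mathcal R(T)\ge c_0J^2W$. This value is attained, by (2.1) and Theorem 1 applied to any stepsize that satisfies (A4) with infinite gain.

It follows that efficient orders exist if and only if $W_\kappa=W$. By uniqueness of $\mu_D$, this means $\mu_D\in\mathcal C_\kappa$. For $\kappa=\infty$ this always holds. For $\kappa<1$ it is the condition $\kappa\le\kappa_*(D)$. For $1\le\kappa<\infty$ it would make $\mu_D$ a density bounded by $\kappa$, contradicting (F2) and Lemma 3. The case $\kappa=1$ also shows that $\kappa_*(D)<1$.

**Part (ii).** If $\alpha<N-2$, then in the sense of distributions

$$-\Delta U^{\mu_D}=\alpha(N-2-\alpha)\int|\cdot-v|^{-\alpha-2}\mu_D(dv)>0 .$$

So $U^{\mu_D}$ is not a.e. constant in the interior of $D$. There is therefore a smooth $\phi$ supported there with $\int\phi=0$ and $\int\phi\,U^{\mu_D}<0$. For small $\varepsilon>0$, $\mathcal E(\mu_D+\varepsilon\phi)<W$.

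Regularization gives a smooth signed $\rho$ on $D$ with integral $1$ and $\mathcal E(\rho)<W$. By Proposition 1, the corresponding weighted estimator has $\mathcal R<c_0J^2W$. By (2.1) and Theorem 1, the recursion always has $\mathcal R\ge c_0J^2W$. ∎

### 4.5. Proof of Theorem 3

**Part (i).** Here $\theta=\alpha/2$ and $\|u\|^2=\pi|u|^2$. Counting the lattice points of an annulus gives $j/n=1-\|u_j\|^2+o(1)$, uniformly in $j$. By Lemma 1(ii), $\mu_n$ converges weakly to the density $\kappa(1-\|u\|^2)^{\kappa-1}$. By Lemma 2(ii), $\mathcal E_n$ converges to its energy. By (F3), this density is $\mu_D$ exactly when $\kappa=\theta$. Finally, (F2) gives

$$W=U^{\mu_D}(0)=\pi^\theta\theta\int_0^1(1-v)^{\theta-1}v^{-\theta}dv=\frac{\pi^{1+\theta}\theta}{\sin\pi\theta}.$$

**Part (ii).** Put $\tau=(N-\alpha)/2\in(0,1)$ and $H(t)=1-(1-t)^{2/N}$. Under Lebesgue measure on $D$, the variable $t=1-\|u\|^N$ is uniform on $[0,1]$. By (F3), $\mu_D$ has density $\beta_0H(t)^{-\tau}$, where $1/\beta_0=(N/2)\,\mathrm B(N/2,1-\tau)$. Thus $\beta_0$ is the ratio of gamma functions in the statement. Since $H$ increases,

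$$\Phi(t):=\max_{|A|=t}\mu_D(A)=\beta_0\int_0^tH^{-\tau},\qquad\frac{\Phi(t)}{t\Phi'(t)}=\int_0^1\Big(\frac{H(t)}{H(tv)}\Big)^\tau dv .$$

Let $N\ge2$. The Taylor coefficients of $H$ are nonnegative, so $z\mapsto\log H(e^z)$ is convex. Hence $H(t)/H(tv)$ is nondecreasing in $t$, and

$$t\Phi'(t)/\Phi(t)\ge\Phi'(1)/\Phi(1)=\beta_0 .$$

Integrating from $t$ to $1$ gives $\Phi(t)\le t^{\beta_0}$. Conversely, $\Phi(t)\le t^\beta$ near $t=1$ forces $\beta\le\Phi'(1)=\beta_0$. So $\kappa_*(D)=\beta_0$.

Let $N=1$. Then $H(t)=t(2-t)$ and $H(t)/H(tv)\le1/v$. Hence $t\Phi'/\Phi\ge1-\tau$, and $\Phi(t)\le t^{1-\tau}$. Since $\Phi(t)\asymp t^{1-\tau}$ near $0$, we get $\kappa_*(D)=1-\tau=(1+\alpha)/2$. ∎

### 4.6. Proof of Theorem 4

In an outward order, $j=R^N\|u_j\|^N+O(R^{N-1})$, uniformly in $j\le n$. For $u$ uniform on $D$, the variable $\|u\|^N$ is uniform on $[0,1]$ and independent of $u/\|u\|$. Let $\sigma$ be the law of $u/\|u\|$.

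**Finite gain.** By Lemmas 1(ii) and 2(ii), $\mathcal E_n\to\mathcal E(\rho_\kappa)$, where $\rho_\kappa(u)=\kappa\|u\|^{N(\kappa-1)}$ on $D$. This density is bounded near $\partial D$. If $\alpha\ge N-2$, it differs from $\mu_D$ by (F2) and Lemma 3. Together with Theorem 2, this shows that no finite gain is efficient.

For part (ii), note that $\mathcal E$ is a bounded quadratic form on $L^2(D)$, and that $\kappa\mapsto\rho_\kappa$ is differentiable in $L^2(D)$ at $\kappa=1$. Thus

$$\frac{d}{d\kappa}\mathcal E(\rho_\kappa)\Big|_{\kappa=1}=2\int_0^1\bar U(t)(1+\log t)\,dt,\qquad\bar U(t)=\int U^{\mathbf 1_D}(t^{1/N}v)\,\sigma(dv).$$

If $D=-D$, Anderson's (1955) inequality says that the volume of the intersection of $D$ with a ball does not increase as the centre of the ball moves away from $0$ along a ray. So $U^{\mathbf 1_D}$ is nonincreasing along rays. Hence $\bar U$ is nonincreasing, and by Lemma 3 it is not constant. The function $1+\log t$ is strictly increasing with integral $0$. The derivative is therefore negative, which proves (ii).

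**Infinite gain.** Put $\delta=1/(R^N\gamma_n)$. The assumptions give $\delta\to0$, $R\delta\to\infty$ and

$$(n-j)\gamma_n=(1-\|u_j\|^N)/\delta+o(1).$$

Fix $B>0$. By Lemma 1(iii), uniformly on the layer $1-\|u\|^N\le B\delta$,

$$R^Nw_j\sim\delta^{-1}\exp\{-(1-\|u_j\|^N)/\delta\}.$$

This layer carries weight $1-e^{-B}+o(1)$, and the mesh $1/R$ is $o(\delta)$. Comparing sums with integrals and letting $B\to\infty$ gives $\mu_n\to\sigma$.

Suppose that the recursion is efficient. Theorem 2 gives $\alpha\ge N-2$, and Lemma 2(i) then gives $\sigma=\mu_D$. By (F2), $U^\sigma$ is constant in the interior of $D$. There,

$$\Delta U^\sigma=\alpha(\alpha+2-N)\int|\cdot-v|^{-\alpha-2}\sigma(dv),$$

so $\alpha=N-2$.

Let $V=U^{\mathbf 1_D}$. It is smooth in the interior of $D$, since its Laplacian is constant there. For $\lambda>1$, the potential of the shell $\lambda D\setminus D$ is

$$\lambda^2V(u/\lambda)-V(u)=N\int_1^\lambda t\,U^\sigma(u/t)\,dt,$$

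which does not depend on the interior point $u$. Differentiating once at $u=0$ gives $\nabla V(0)=0$. Differentiating twice and letting $\lambda\to\infty$ gives $\nabla^2V(u)=\nabla^2V(0)$. By (F4), $D$ is an ellipsoid centred at $0$.

Conversely, let $D$ be such an ellipsoid and let $\alpha=N-2$. Then $\sigma=\mu_D$ by (F4), and it remains to show that $\mathcal E_n\to\mathcal E(\sigma)$. Consider a ball of radius $\varrho\ge1/R$ and a layer $m\delta\le1-\|u\|<(m+1)\delta$, with $m\ge0$ an integer. Their intersection contains at most $CR^N\delta\varrho^{N-1}$ points $u_j$, each of weight at most $C\gamma_ne^{-cm}$.

Summing over $m$ shows that the ball has $\mu_n$-mass at most $C\varrho^{N-1}$. Summing over dyadic radii, the pairs with $0<|u_i-u_j|\le\eta$ contribute at most $C\eta$ to $\mathcal E_n$. Truncating the kernel as in Lemma 2 gives $\mathcal E_n\to\mathcal E(\sigma)=W$. ∎
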